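# THE LENGTH OF THE SHORTH IN HILBERT SPACE

Claude

*Autonomous unpublished manuscript*

Let $\hat H_n(\alpha)$ be the diameter of the smallest ball containing a fraction $\alpha$ of a sample from a separable Hilbert space. Suppose that the optimal balls are nondegenerate and that, near their boundaries, two coordinates have a bounded conditional density. We show that $n^{1/2}(\hat H_n-H)$ converges to a centred Gaussian process, as it does on the line. No moment, eigenvalue or entropy condition is needed, and the balls need not form a Donsker class. For Gaussian laws that are not close to nine-dimensional ones, we find the order of the bias of the empirical concentration function, uniformly in the covariance operator. This yields a necessary and sufficient condition for the limit theorem along sequences of such laws. It also shows that Hilbert space is a borderline case: for a fixed Gaussian law the bias is $o(n^{-1/2})$, and nothing better holds in general.

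*AMS 2020 subject classifications.* Primary 62G30; secondary 62G20, 62G35, 62R10, 60F17.

*Key words and phrases.* Shorth, robust scale estimation, empirical concentration function, functional data, non-Donsker classes, cube root asymptotics.

**1. Introduction.** The centre of the shortest interval containing a fraction $\alpha$ of a sample converges only at rate $n^{-1/3}$ [Andrews et al. (1972), Kim and Pollard (1990)]. Grübel (1988) discovered that its length is nevertheless asymptotically normal at rate $n^{-1/2}$, jointly in $\alpha$, just as if the centre were known. The reason is that moving the interval captures only a further fraction of order $n^{-2/3}$ of the data. Einmahl and Mason (1992) and Polonik (1997) extended the theorem to smallest sets in general classes. Their Gaussian limit theorems rest on the Donsker property of the class. For the smallest sets themselves in $\mathbb R^d$, see Davies (1992), Cuesta-Albertos, García-Escudero and Gordaliza (2002) and Berthet and Einmahl (2022). Mukherjee, Banerjee and Ritov (2021) bound the error of another cube root estimator in growing dimension.

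For curves, or for data in a kernel feature space, the natural shorth is a smallest ball in a Hilbert space. The one-class method of Tax and Duin (2004) is a convex relative of it. The centre can now move in infinitely many directions, and already for Brownian motion in $L^2[0,1]$ the balls are not a Donsker class (Section 4.1). One might expect the gain from moving the centre to swamp the sampling error. We know of no earlier limit distribution for the size of this ball.

We prove that Grübel's theorem survives, without bias correction, under a nondegeneracy condition and a local density condition (Theorems 1 and 2). Every Gaussian law of rank at least two satisfies them. For Gaussian laws whose covariance eigenvalues $\lambda_j$ satisfy $\sum\lambda_j^2=1$, with $\sum_{j\ge10}\lambda_j^2$ bounded away from zero, we also determine the expected gain. Up to constants, and as long as it is at most 1, it equals

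$$b_n(\lambda)=\inf_{p\ge0}\Big\{n^{-2/3}\sum_{j\le p}(\lambda_j/j)^{1/3}+n^{-1/2}\Big(\sum_{j>p}\lambda_j\Big)^{1/2}\Big\}$$

(Theorem 3). The first term is the cube root effect. The second comes from capturing single observations, each in a direction of its own. It is of exactly the critical order, and only the convergence of $\sum\lambda_j$ makes it negligible. Along sequences of these laws, Grübel's theorem holds if and only if $n^{1/2}b_n\to0$ (Theorem 4).

Since the problem is critical, the proof cannot afford to lose a logarithm. Our upper bound uses the Gaussian smoothing of Langford and Shawe-Taylor (2002) and McAllester (2003), chained over scales as in Audibert and Bousquet (2007). Koltchinskii and Panchenko (2002) give related dimension-free bounds for margin distributions. The sum over $j\le p$ is a counterpart of the ellipsoid theorem in Talagrand (2014). Our scale-by-scale lower bound for it is in the spirit of Leighton and Shor (1989); see also Otto, Palmieri and Wagner (2025).

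The results are stated in Section 2 and proved in Section 3. Section 4 gives rates and examples, and computes the shift that high-dimensional noise causes in the limit.

**2. Notation and the results.** Let $X,X_1,X_2,\dots$ be independent with law $P$ on a separable real Hilbert space $\mathbb H$, and let $P_n$ be the empirical measure. We index balls by their squared radius, $B(\theta,s)=\{x:\|x-\theta\|^2\le s\}$, and put

$$G(s)=\sup_\theta P(B(\theta,s)),\qquad S(\alpha)=\inf\{s:G(s)\ge\alpha\},\qquad H(\alpha)=2S(\alpha)^{1/2}.$$

Replacing $P$ by $P_n$ gives $\hat G_n$, $\hat S_n$ and $\hat H_n$. A finite set has a smallest enclosing ball, whose radius is continuous in the points. The empirical extrema are therefore attained and measurable. Weak convergence $\to_{\mathscr D}$ refers to the supremum norm.

Fix $0<\alpha_0<\alpha_1<1$ and $0<s_0<s_1$ with $G(s_0)<\alpha_0$ and $\alpha_1<G(s_1)$. We make two assumptions.

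**(A)** On a neighbourhood of $[s_0,s_1]$, $G$ has a positive continuous derivative $g$, the supremum is attained at a point $m(s)$, and for some $c_0>0$,
$$P(B(\theta,s))\le G(s)-c_0\min(\|\theta-m(s)\|^2,1)\qquad\text{for all }\theta.$$

**(B)** There are a two-dimensional subspace $\mathbb L$, a finite measure $\mu$ on $\mathbb L^\perp$ and $\delta\in(0,1)$ such that $P\le \mathrm{Leb}_{\mathbb L}\otimes\mu$ on $N$. Here $N$ is the set of points at distance less than $\delta$ from the boundary of some $B(m(s),s)$, $s_0\le s\le s_1$.

Condition (A) corresponds to Lemma 7 of Grübel (1988). Condition (B) holds if two coordinates have a bounded conditional density given the rest, and it restricts nothing outside $N$. Write $B_s=B(m(s),s)$. We begin with the concentration function.

THEOREM 1. *Under* (A) *and* (B),
$$\sup_{s_0\le s\le s_1}|\hat G_n(s)-P_n(B_s)|=o_P(n^{-1/2}).$$
*Moreover $n^{1/2}(\hat G_n-G)\to_{\mathscr D}Z^G$ on $[s_0,s_1]$, where $Z^G$ is a continuous centred Gaussian process with covariance $P(B_s\cap B_t)-G(s)G(t)$.*

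Our main result is the corresponding statement for the length.

THEOREM 2. *Under* (A) *and* (B), *$n^{1/2}(\hat H_n-H)\to_{\mathscr D}Z^H$ on $[\alpha_0,\alpha_1]$, where $Z^H$ is a continuous centred Gaussian process with*
$$\operatorname{cov}(Z^H_\alpha,Z^H_\beta)=H'(\alpha)H'(\beta)\{P(B_{S(\alpha)}\cap B_{S(\beta)})-\alpha\beta\}.$$
*The centre of any smallest ball containing a fraction $\alpha$ of the sample is within $o_P(n^{-1/4})$ of $m(\hat S_n(\alpha))$, uniformly in $\alpha\in[\alpha_0,\alpha_1]$.*

If $m$ is constant, the expression in braces is $\alpha\wedge\beta-\alpha\beta$, and we recover Grübel's covariance.

For the next two results let $X$ be centred Gaussian, with covariance eigenvalues $\lambda_1\ge\lambda_2\ge\dots\ge0$ satisfying

$$\sum_j\lambda_j^2=1,\qquad\sum_{j\ge10}\lambda_j^2\ge\kappa>0.\tag{1}$$

The first condition fixes the scale. The second holds, for some $\kappa$, for every fixed law of rank at least ten.

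THEOREM 3. *There are $c,C,n_0>0$, depending only on $\kappa,\alpha_0,\alpha_1$, such that under* (1), *for $n\ge n_0$ and $S(\alpha_0)\le s\le S(\alpha_1)$,*
$$c\min(b_n(\lambda),1)\le E\hat G_n(s)-G(s)\le C\min(b_n(\lambda),1).$$
*If also $b_n(\lambda)\le1$, every measurable maximizer $\hat\theta$ of $\theta\mapsto P_n(B(\theta,s))$ satisfies*
$$c\,b_n(\lambda)\le E\min(\|\hat\theta\|^2,1)\le C\,b_n(\lambda).$$

THEOREM 4. *Let the Gaussian law depend on $n$ and satisfy* (1) *with a fixed $\kappa$. Then $n^{1/2}g(S(\alpha))(\hat S_n(\alpha)-S(\alpha))$ converges weakly on $[\alpha_0,\alpha_1]$ to a Brownian bridge if and only if $n^{1/2}b_n(\lambda)\to0$.*

**3. Proofs.**

3.1. The map $x\mapsto(\|x\|^2,2x,1)$ turns balls into half-spaces. We bound the local oscillation of the empirical process over half-spaces by randomizing their normal vectors, at a sequence of noise levels. The basic tool is the following standard inequality, in which KL denotes relative entropy.

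LEMMA 5. *Let $\phi_u(z)$ be jointly measurable with $|\phi|\le1$, let $\pi$ be a probability measure on the indices $u$, and let $h\ge1/n$. With probability at least $1-e^{-x}$, all probability measures $\rho$ satisfy*
$$\int(P_n-P)\phi_u\,d\rho\le h\{\mathrm{KL}(\rho,\pi)+x\}+\frac1{nh}\int P|\phi_u|\,d\rho.$$

PROOF. Put $\psi_u=h^{-1}(P_n-P)\phi_u-(nh^2)^{-1}P|\phi_u|$. Since $e^y\le1+y+y^2$ for $|y|\le1$, we have $Ee^{\psi_u}\le1$. Hence $\int e^{\psi_u}d\pi\le e^x$ with the stated probability. Now use $\int\psi\,d\rho\le\mathrm{KL}(\rho,\pi)+\log\int e^\psi d\pi$. □

3.2. Let $T$ be a real random variable and $Y$ a random element of a separable Hilbert space. In this subsection $P$ is their joint law, and $f_v=1\{T\le\langle Y,v\rangle\}$.

PROPOSITION 6. *Let $V$ be a positive trace class operator with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. Suppose that, for all $v$ and all bounded operators $A$,*
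$$P(|T-\langle Y,v\rangle|\le\|AY\|)\le(\operatorname{tr}AVA^*)^{1/2}.\tag{2}$$
*Let $\omega>0$ and $x\ge1$. With probability at least $1-Ce^{-x}$, all $v$ satisfy*
$$|(P_n-P)(f_v-f_0)|\le C\Big\{\omega\|v\|^2+b_n(\lambda/\omega)+\Big(\frac{\lambda_1x^2}{\omega n^2}\Big)^{1/3}+\frac xn\Big\}.$$
*Here $C$ is universal.*

PROOF. By rescaling $Y$ we may take $\omega=1$, and we may take $x$ to be an integer. We use coordinates in an eigenbasis of $V$. Fix $p$ and put
$$b=n^{-2/3}\sum_{j\le p}(\lambda_j/j)^{1/3}+n^{-1/2}\Big(\sum_{j>p}\lambda_j\Big)^{1/2}+(\lambda_1x^2/n^2)^{1/3}+x/n.$$
It suffices to prove the bound $C(\|v\|^2+b)$.

Let $q$ run through $x,2x,4x,\dots,Q$, where $nb\le Q<2nb$. Define weights by
$$w_{qj}=(j/q)^2,\quad\bar w_{qj}=q/j\quad(j<q),\qquad w_{qj}=\bar w_{qj}=\{(j\wedge Q)/q\}^{1/2}\quad(j\ge q),$$
and put
$$\tau_q=\sum_j\lambda_jw_{qj},\qquad r_q=\Big(\frac{q\tau_q}{n^2}\Big)^{1/3}+\frac qn+\frac xq\Big(\frac{\lambda_1x^2}{n^2}\Big)^{1/3},\qquad h_q=\frac{r_q}q.$$
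Then $h_q\ge1/n$, and $h_{2q}/h_q$ is bounded above and below. We claim that
$$\sum_qr_q\le Cb.\tag{3}$$
Only the first summand of $r_q$ needs attention, and we use the subadditivity of the cube root. For $j\le p$ we have $qw_{qj}\le j\min(j/q,q/j)^{1/2}$. Grouping these $j$ into dyadic blocks and summing over $q$ gives at most
$$Cn^{-2/3}\sum_{2^k\le p}(4^k\lambda_{2^k})^{1/3}\le Cn^{-2/3}\sum_{j\le p}(\lambda_j/j)^{1/3}\le Cb.$$
For $j>p$ we use $qw_{qj}\le(qQ)^{1/2}$ and obtain $C(Qn^{-2}\sum_{j>p}\lambda_j)^{1/3}\le Cb$. This proves (3).

Consider the product measures
$$\rho_q=\bigotimes_jN(v_j,h_qw_{qj}),\qquad\pi_q=\bigotimes_jN(0,h_q\bar w_{qj}).$$
The second does not depend on $v$. The variances are bounded in $j$, so for each value of $Y$ the series $\langle Y,u\rangle$ converges for almost all $u$, and $f_u$ is defined. As $\sum_{j<q}\log(q/j)\le q$,
$$K_q:=\mathrm{KL}(\rho_q,\pi_q)\le\frac{3q}2+\sum_j\frac{v_j^2}{2h_q\bar w_{qj}}.$$
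For every $j$ we have $\sum_q1/\bar w_{qj}\le C$. Therefore
$$\sum_qh_q(K_q+q)\le C(b+\|v\|^2).\tag{4}$$
Under $\rho_q$, $\langle Y,u-v\rangle$ has the law of $\xi\|A_qY\|$, where $\xi$ is standard normal and $A_q^2=\operatorname{diag}(h_qw_{qj})$. Applying (2) with $|\xi|A_q$, and using $r_q^3\ge q\tau_q/n^2$, we get
$$\int P|f_u-f_v|\,d\rho_q\le\gamma_q:=(h_q\tau_q)^{1/2},\qquad\frac{\gamma_q}{nh_q}\le r_q.\tag{5}$$

Put $\bar f_q=\int f_u\,d\rho_q$. We split $f_v-f_0$ into $\bar f_x-f_0$, the links $\bar f_{2q}-\bar f_q$, and $f_v-\bar f_Q$. At level $q$ we apply Lemma 5 with $h=h_q$ and failure probability $e^{-q}$. The total failure probability is at most $Ce^{-x}$.

For a link take $\phi=\pm(f_u-f_{u'})$, with $\rho_{2q}\otimes\rho_q$ and $\pi_{2q}\otimes\pi_q$. By (5),
$$|(P_n-P)(\bar f_{2q}-\bar f_q)|\le h_q(K_{2q}+K_q+q)+C(r_q+r_{2q}).$$

For the first piece take $\phi=\pm(f_u-f_0)$. Condition (2) with an operator of rank one gives $P|f_v-f_0|\le\lambda_1^{1/2}\|v\|$. Since $r_x^3\ge\lambda_1x^2/n^2$, we have $\lambda_1^{1/2}\|v\|/(nh_x)\le\|v\|^2+r_x$. Hence
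$$|(P_n-P)(\bar f_x-f_0)|\le h_x(K_x+x)+2r_x+\|v\|^2.$$

For the last piece, the symmetry of the normal law gives
$$|f_v-\bar f_Q|=\min(\bar f_Q,1-\bar f_Q)\le2\bar f_Q(1-\bar f_Q)=\iint|f_u-f_{u'}|\,d\rho_Q\,d\rho_Q.$$
The right side has $P$-mean at most $2\gamma_Q$. Lemma 5 with $\phi=|f_u-f_{u'}|$ thus yields
$$|(P_n-P)(f_v-\bar f_Q)|\le4\gamma_Q+h_Q(2K_Q+Q)+2r_Q.$$
By (5) and (3), $\gamma_Q\le nr_Q^2/Q\le Cb$. Add the bounds and use (3) and (4). □

We shall use two elementary facts. First, $b_n(\lambda/\omega)\le\max(\omega^{-1/2},\omega^{-1/3})\,b_n(\lambda)$. Second, $b_n(\lambda)=o(n^{-1/2})$ for every fixed summable sequence, as one sees by letting first $n$ and then $p$ tend to infinity.

3.3. We now assume (A) and (B). Constants may depend on $P$.

PROOF OF THEOREM 1. For $s<t$ we have $P(B(m(s),t))\ge G(s)$. So (A) gives $\|m(t)-m(s)\|^2\le C(t-s)$ for $t$ near $s$. In particular $N$ lies in a ball $\{\|x\|\le R\}$.

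If $|t-s|\le\varepsilon$, then $B_t$ lies between the balls about $m(s)$ of radii $s^{1/2}\pm C\varepsilon^{1/2}$. A planar set $\{z:|\|z-a\|^2-a'|\le r\}$ has area at most $2\pi r$. By (B), the two balls therefore differ by probability at most $C\varepsilon^{1/2}$. The family $\{B_s\}$ thus has polynomial bracketing numbers, and it is Donsker [van der Vaart (1998), Theorem 19.5]. Hence $n^{1/2}(P_n(B_s)-G(s))\to_{\mathscr D}Z^G$, and $Z^G$ is continuous.

It remains to prove that, uniformly in $\theta$ and $s\in[s_0,s_1]$,
$$P_n(B(\theta,s))\le P_n(B_s)-c\min(\|\theta-m(s)\|^2,1)+o_P(n^{-1/2}).\tag{6}$$
Almost surely $P_n\to P$ in the Prokhorov metric [Dudley (2002), Theorems 11.3.3 and 11.4.1]. So for each $\varepsilon>0$, eventually $P_n(B(\theta,s))\le P(B(\theta,s+\varepsilon))+\varepsilon$ for all $\theta$ and $s\le s_1$. Together with (A) and the continuity of $m$ and $G$, this gives (6) for $\|\theta-m(s)\|\ge\delta$.

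For the other centres fix $s$ and write $m=m(s)$. Let $e_0$ be a unit vector orthogonal to $\mathbb H$, and put
$$(T,Y)=(\|X-m\|^2-s,\ 2X+e_0)\ \text{ if }X\in N,\qquad(T,Y)=(1,0)\ \text{ otherwise}.$$
For $\|a\|<\delta$ and $v=a-(2\langle m,a\rangle+\|a\|^2)e_0$ we have $\|v\|\le C\|a\|$ and
$$f_v-f_0=1_{B(m+a,s)}-1_{B_s}.$$

To check (2), let $v$ be arbitrary and write $X=z+y\in N$, with $z\in\mathbb L$ and $y\in\mathbb L^\perp$. Then $T-\langle Y,v\rangle$ has the form $\|z-a\|^2-a'(y)$. With $\Pi$ the projection onto $\mathbb L$,
$$\|AY\|\le r(y):=2R\|A\Pi\|_{\rm HS}+2\|Ay\|+\|Ae_0\|.$$
By (B), the probability in (2) is at most $2\pi\int_{\|y\|\le R}r\,d\mu$. By the Cauchy–Schwarz inequality, (2) holds with
$$V=C\Big(\Pi+e_0\otimes e_0+\int_{\|y\|\le R}y\otimes y\,\mu(dy)\Big).$$
This operator has finite trace and does not depend on $s$.

Apply Proposition 6, with a small fixed $\omega$ and $x=2\log n$, at the $O(n)$ points of a grid of mesh $1/n$ in $[s_0,s_1]$ that includes $s_1$. Combined with (A), it gives (6) on the grid. For other $s$, replace $B(\theta,s)$ by $B(\theta,t)$, where $t$ is the next grid point. We have $\|m(t)-m(s)\|^2\le C/n$, and $P_n(B_t)-P_n(B_s)=o_P(n^{-1/2})$ uniformly by asymptotic equicontinuity. This proves (6). □

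PROOF OF THEOREM 2. We use the lemma of Vervaat (1972). If $z_n$ is nondecreasing and $n^{1/2}(z_n-\mathrm{id})$ converges uniformly on an interval to a continuous $z$, then $n^{1/2}(z_n^{-1}-\mathrm{id})\to-z$ uniformly on compact subsets of its interior. Apply this to $\hat G_n\circ S$, whose inverse is $G\circ\hat S_n$, and then apply the delta method to $H$. This gives the limit $-H'\cdot Z^G\circ S$.

Since $Z^G$ is continuous, the jumps of $\hat G_n$ on $(s_0,s_1)$ are uniformly $o_P(n^{-1/2})$. At $s=\hat S_n(\alpha)$ we therefore have $P_n(B_s)\le\hat G_n(s)\le\alpha+o_P(n^{-1/2})$. A smallest ball has $P_n$-mass at least $\alpha$, so (6) gives the assertion about its centre. □

3.4. From now on $X$ is centred Gaussian, with eigenbasis $e_1,e_2,\dots$.

LEMMA 7. *Let $\lambda_2>0$. Then $G(s)=P(B(0,s))$, and $G$ has a bounded, positive, continuous derivative $g$ on $(0,\infty)$. If $g\ge a$ on $[s-a,s]$, where $0<a\le1$, then*
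$$a^2\big(1-e^{-\|\theta\|^2/(1+2\lambda_1)}\big)\le G(s)-P(B(\theta,s))\le\|\theta\|^2\sup g.$$

PROOF. The Laplace transforms of $\|X-\theta\|^2$ and $\|X\|^2$ have ratio $\exp\{-\sum_ju\theta_j^2/(1+2u\lambda_j)\}$. This is the transform of a variable $\Xi\ge0$ with mean $\|\theta\|^2$, nam a sum of independent constants and compound Poisson variables with exponential jumps. Hence $G(s)=P(B(0,s))$ and $P(B(\theta,s))=EG(s-\Xi)$.

The first two coordinates contribute to $\|X\|^2$ a density that is bounded, positive and continuous on $(0,\infty)$. The remaining contribution has 0 in its support and no positive atom. This gives the properties of $g$. Finally, $a^2(1-e^{-y})\le G(s)-G(s-y)\le y\sup g$ for $y\ge0$. □

For the rest of Section 3 assume (1) and $S(\alpha_0)\le s\le S(\alpha_1)$, and write $b_n=b_n(\lambda)$. Constants depend only on $\kappa,\alpha_0,\alpha_1$. Since $\lambda_j\le j^{-1/2}$,
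$$(\lambda_j/j)^{1/3}\ge\lambda_j\ge\lambda_j^2,\qquad\text{and so}\qquad b_n\ge cn^{-2/3}.\tag{7}$$

Let $X^o$ and $X^e$ be the parts of $X$ with odd and even coordinates. Each residue class modulo 10 carries at least $\kappa/10$ of $\sum\lambda_j^2$. The characteristic functions of $\|X^o-\theta\|^2$ and $\|X^e-\theta\|^2$ are therefore bounded in modulus by $(1+ct^2)^{-5/4}$. Their densities, and $g$, are thus bounded by $C$ and have Lipschitz constant $C$.

The function $G$ is log-concave, because Gaussian measures are. Since $\|X\|^2$ has variance 2, Chebyshev's inequality gives $G(s+C)\ge(1+\alpha_1)/2$. It follows that $g(s)\ge c$, and then that $g\ge c$ within distance $c$ of $s$.

Let $g_e$ be the density of $\|X^e\|^2$. As $g(s)=Eg_e(s-\|X^o\|^2)$, there is $c_1>0$ such that the event
$$\Gamma=\{g_e\ge c_1\text{ within distance }c_1\text{ of }s-\|X^o\|^2\}\quad\text{has}\quad P(\Gamma)\ge c_1.\tag{8}$$

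Now take $T=\|X\|^2-s$ and $Y=2X+e_0$. We have
$$\|AY\|\le\max(6\|AX^o\|,\,6\|AX^e\|,\,3\|Ae_0\|).$$
Conditioning in turn on $X^o$ and $X^e$ shows that (2) holds for a $V$ with eigenvalues $C(1,\lambda_1,\lambda_2,\dots)$. Apply Proposition 6 with $v=\theta-\|\theta\|^2e_0$, and use (7) and Lemma 7. For any fixed $R\ge1$ and $1\le x\le n$, with probability at least $1-Ce^{-x}$,
$$P_n(B(\theta,s))\le P_n(B(0,s))-c\min(\|\theta\|^2,1)+C_R\{b_n+(x/n)^{2/3}\}\tag{9}$$
for all $\|\theta\|\le R$. Here $c$ does not depend on $R$.

For $\|\theta\|>R$ put $u=1/\|\theta\|$. The identity
$$\|z-u\theta\|^2=(1-u)\|z\|^2+u\|z-\theta\|^2-(\|\theta\|-1)$$
shows that $B(\theta,s)\subset B(u\theta,s)\cup\{z:\|z\|^2>s+R-1\}$. Choose $R$ so that the last set has probability at most $c/4$. Its $P_n$-mass is then at most $c/2$, except with probability $e^{-c'n}$. After halving $c$, (9) holds for all $\theta$ with probability at least $1-Ce^{-x}-e^{-c'n}$.

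Integration over $x$ gives both upper bounds in Theorem 3.

3.5. The two terms of $b_n$ need different lower bounds. Both constructions move the centre in odd coordinates only.

LEMMA 8. *Let $p\ge4$ be even with $\lambda_{p-1}>0$. Put $J=\{3,5,\dots,p-1\}$ and $L=\sum_{j\in J}(\lambda_j/j)^{1/3}$. Suppose that $\vartheta>0$ satisfies*
$$\vartheta^{1/4}L\ge pn^{-1/2},\qquad D_0:=\vartheta L+\frac{p^2}{n^2\lambda_1}\le c.$$
*Then there is a random ball $\hat B=B(\theta,t)$, with $\|\theta\|^2\le CD_0$ and $s-CD_0\le t\le s$, such that*
$$E(P_n-P)(\hat B)\ge c\,\vartheta^{1/4}Ln^{-1/2}.$$

PROOF. Let $\eta\in(0,1)$ be a small constant and $K=4\eta^{-3/2}$. All indices $j,l$ in sums range over $J$. Put
$$a_j^2=\vartheta(\lambda_j/j)^{1/3},\qquad w_j^2=\lambda_ja_j^2,\qquad\gamma_j^2=\sum_{l\ge j}w_l^2+\Big(\frac{8p}{c_1^2n}\Big)^2.$$
Let $U$ be independent of the data and uniform on $[-\ell,\ell]$, where $\ell=K\gamma_3\lambda_1^{-1/2}$. Put $D=\ell^2+\sum a_j^2$, so that $\gamma_3^2\le D\le CD_0$. For signs $\sigma_j$ consider
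$$\theta=Ue_1+\sum_j\sigma_ja_je_j,\qquad B^\sigma=\{z:\|z\|^2-2\langle z,\theta\rangle\le s-D\}.$$
This ball has the required form, and $P(B^\sigma)$ does not depend on $\sigma$.

We choose the signs in increasing order of $j$. Let $x_{ij}$ be the coordinates of $X_i$, and $\epsilon_{ij}$ their signs. Let $I_j$ be the dyadic subinterval of $[-\ell,\ell]$ that contains $U$ and has half-length in $[1,2)K\gamma_j\lambda_1^{-1/2}$, and let $U_j$ be its midpoint. Let $\mathcal F_j$ be generated by $I_j$ and by all the data except the signs $\epsilon_{il}$ with $l\in J$, $l>j$. These $\sigma$-fields increase with $j$.

Let $\Psi_j(\pm)$ be the conditional mean of $P_n(B^\sigma)$ given $\mathcal F_j$, when the earlier signs are those already chosen, $\sigma_j=\pm1$, and the later signs are $+1$. Choose $\sigma_j$ to maximize $\Psi_j$. We have
$$\Psi_j(+)-\Psi_j(-)=\frac1n\sum_i\epsilon_{ij}\Delta_{ij},\qquad\Delta_{ij}=P\big(|t_{ij}-R_{ij}|\le2a_j|x_{ij}|\,\big|\,\mathcal F_j\big),$$
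where
$$t_{ij}=\|X_i\|^2-s+D-2U_jx_{i1}-2\sum_{l<j}\sigma_la_lx_{il},\qquad R_{ij}=2(U-U_j)x_{i1}+2\sum_{l>j}a_lx_{il}.$$
The vector $(\Delta_{ij})_i$ is independent of $(\epsilon_{ij})_i$. So the difference has mean zero, and by Khintchine's inequality step $j$ raises $EP_n(B^\sigma)$ by
$$\tfrac12E|\Psi_j(+)-\Psi_j(-)|\ge\frac cnE\Big(\sum_i\Delta_{ij}^2\Big)^{1/2}.\tag{10}$$

Call $i$ *good* if
$$|t_{ij}|\le\gamma_j,\qquad\eta\le\frac{|x_{i1}|}{\lambda_1^{1/2}}\le\frac1\eta,\qquad\frac{|x_{ij}|}{\lambda_j^{1/2}}\ge\eta,\qquad\sum_{l>j}a_l^2x_{il}^2\le\frac{\gamma_j^2}\eta.$$
For good $i$, the first term of $R_{ij}$ is conditionally uniform on a symmetric interval of half-length between $8\eta^{-1/2}\gamma_j$ and $C\gamma_j$. Independently, the second term is at most $4\eta^{-1/2}\gamma_j$ in modulus with conditional probability at least $3/4$. Hence $\Delta_{ij}\ge cw_j/\gamma_j$.

Now fix $U$ and a deterministic pattern of earlier signs. The last three conditions involve only odd coordinates. So does the condition $|t_{ij}-\|X_i\|^2+s|\le c_1/2$. If $\eta$ and then $D$ are small, these four conditions and $\Gamma$ hold together with probability at least $c_1/2$, and $\gamma_j\le c_1/2$. By (8), each $i$ is good with probability at least $c_1^2\gamma_j$.

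By Chernoff's inequality, fewer than $c_1^2n\gamma_j/2$ indices are good with probability at most $\exp(-c_1^2n\gamma_j/8)\le e^{-p}$. There are at most $2^{p/2}$ patterns. With probability at least $1/2$, therefore, the pattern actually chosen has at least $c_1^2n\gamma_j/2$ good indices. So (10) is at least $cw_j(n\gamma_j)^{-1/2}$.

Before the first step $E(P_n-P)(B^\sigma)=0$. By the Cauchy–Schwarz inequality, the final ball $\hat B$ satisfies
$$E(P_n-P)(\hat B)\ge\frac c{n^{1/2}}\sum_j\frac{w_j}{\gamma_j^{1/2}}\ge\frac c{n^{1/2}}\,\frac{\big(\sum_jw_j^{1/2}j^{-1/4}\big)^2}{\sum_j\gamma_j^{1/2}j^{-1/2}}.$$
The sum in the numerator equals $\vartheta^{1/4}L$. For any nonincreasing sequence $z_k\ge0$, dyadic grouping gives
$$\sum_{k\ge1}k^{-1/2}\Big(\sum_{k'\ge k}z_{k'}^2\Big)^{1/4}\le C\sum_{r\ge0}2^{3r/4}z_{2^r}^{1/2}\le C\sum_{k\ge1}z_k^{1/2}k^{-1/4}.$$
Take $z_k=w_{2k+1}$, extended by zero. The denominator is then at most $C(\vartheta^{1/4}L+pn^{-1/2})\le C\vartheta^{1/4}L$. □

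LEMMA 9. *Let $p$ be even, and let $\tau$ be the sum of the $\lambda_j$ over odd $j>p$. Suppose that $n\tau\ge1$ and $\lambda_{p+1}\le2M(\tau/n)^{1/2}$. Then*
$$E\hat G_n(s)-G(s)\ge c_M\min\{(\tau/n)^{1/2},1\}.$$

PROOF. Let $X_i^*$ be the part of $X_i$ with odd coordinates $j>p$. Its Laplace transform shows that $P(\|X_i^*\|^2\le\eta\tau)\le e(1+2/\eta)^{-1/2}$. Fix $\eta$ so that this is at most $c_1/4$. For small $\varepsilon>0$ put
$$t=\varepsilon\min\{(\tau/n)^{1/2},1\},\qquad\beta=\frac{3t}{\eta\tau}\le1,\qquad W_i=1\{s<\|X_i\|^2\le s+t\}.$$
We move the centre towards the observations that lie just outside $B(0,s)$:
$$\theta=\beta\sum_{i=1}^nW_iX_i^*,\qquad\theta'=\beta\sum_{i=2}^nW_iX_i^*,\qquad\zeta=\langle X_1,\theta'\rangle.$$
The summands are symmetric, and $E(W_i\mid X_i^o)\le Ct$. Therefore
$$E\|\theta'\|^2\le Cnt^3/\tau\le C\varepsilon^2t,\qquad E\zeta^2\le C\lambda_{p+1}nt^3/\tau\le CM\varepsilon t^2.$$
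By exchangeability, $E\hat G_n(s)\ge P(X_1\in B(\theta,s))$. This probability equals
$$P(X_1\in B(\theta',s))-P(W_1=1,\,X_1\in B(\theta',s))+P(W_1=1,\,X_1\in B(\theta,s)).$$
By Lemma 7, the first term is at least $G(s)-C\varepsilon^2t$. The second event forces $s<\|X_1\|^2\le s+2\zeta$. As $\zeta$ is independent of $X_1^e$, its probability is at most $CE|\zeta|\le C(M\varepsilon)^{1/2}t$.

On $\{W_1=1\}$ we have
$$\|X_1-\theta\|^2=\|X_1\|^2-2(1-\beta)\zeta+\|\theta'\|^2-(2\beta-\beta^2)\|X_1^*\|^2.$$
This is at most $s$ if $|\zeta|\le t/2$, $\|\theta'\|^2\le t$ and $\|X_1^*\|^2\ge\eta\tau$. These conditions do not involve $X_1^e$, and for small $\varepsilon$ they hold together with $\Gamma$ with probability at least $c_1/2$. By (8), the third term is at least $c_1^2t/2$. It remains to choose $\varepsilon$ small. □

3.6. We can now combine the bounds.

PROOF OF THEOREM 3. Only the lower bounds remain. Let $\varepsilon\in(0,1)$ be small and $M=64\varepsilon^{-3/4}$. Let $p$ be the largest even integer with $n\lambda_{p-1}\ge Mp$, or $p=2$ if there is none. Then $\lambda_{p+1}\le2Mp/n$. Put $b'=n^{-2/3}L$ and $b''=(\tau/n)^{1/2}$, with $L$ and $\tau$ as in the lemmas and $L=0$ if $p=2$. Monotonicity of $\lambda_j$, together with (1) and (7), gives
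$$b_n\le2n^{-2/3}+2b'+2b''\le C(b'+b'').$$

Suppose that $p\ge4$. Then $L\ge(p/4)(M/n)^{1/3}$, so $b'\ge\varepsilon^{-1/4}p/n$ and $p^2/(n^2\lambda_1)\le\varepsilon b'$. If $b'\le2$, Lemma 8 applies with $\vartheta=\varepsilon n^{-2/3}$ and $D_0\le2\varepsilon b'$. Lemma 7 gives $P(\hat B)\ge G(s)-CD_0$. Hence
$$E\hat G_n(s)-G(s)\ge(c\varepsilon^{1/4}-C\varepsilon)b'.$$
If $b'>2$, use instead a smaller even $p$ for which $1\le b'\le2$. Fixing $\varepsilon$, we see that the bias is at least $c\min(b',1)$. This is trivially true for $p=2$ as well.

If $b''\ge p/n$, Lemma 9 gives the further bound $c\min(b'',1)$. If $b''<p/n$ and $n$ is large, then $p\ge4$, because $\tau\ge\kappa/2$ when $p=2$. In that case $b''\le b'$. This proves the lower bound on the bias.

For the centre, apply Proposition 6 as in Section 3.4, now with $\omega\ge1$, and use $P(B(\hat\theta,s))\le G(s)$. On $\{\|\hat\theta\|>1\}$ use the trivial bound 1. Integration over $x$ gives
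$$cb_n\le E\{\hat G_n(s)-P_n(B(0,s))\}\le C\omega E\min(\|\hat\theta\|^2,1)+C\omega^{-1/3}b_n+C/n.$$
Take $\omega$ and $n_0$ large, and recall (7). □

PROOF OF THEOREM 4. The densities $g$ are uniformly Lipschitz and bounded below near the quantiles concerned. We may therefore replace the process in the theorem by $n^{1/2}(G(\hat S_n(\alpha))-\alpha)$.

Suppose that $n^{1/2}b_n\to0$. Apply (9) with $x=2\log n$ at the points $S(k/n)$, for $k/n$ in an interval slightly larger than $[\alpha_0,\alpha_1]$. By monotonicity, $\hat G_n(S(\alpha))$ is uniformly within $o_P(n^{-1/2})$ of $P_n(B(0,S(\alpha)))$. The latter is a uniform empirical distribution function, and Vervaat's lemma gives the convergence.

Conversely, suppose that the convergence holds, and fix $\alpha\in(\alpha_0,\alpha_1)$. The events
$$\{\hat G_n(S(\alpha))\ge\alpha+yn^{-1/2}\}\quad\text{and}\quad\{G(\hat S_n(\alpha+yn^{-1/2}))\le\alpha\}$$
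coincide. So $n^{1/2}(\hat G_n(S(\alpha))-\alpha)$ has a centred normal limit. One observation changes $\hat G_n$ by at most $1/n$, so these variables have bounded variances by the Efron–Stein inequality. Their means therefore tend to 0. Theorem 3 now gives $n^{1/2}b_n\to0$. □

**4. Comparisons and extensions.**

4.1. For a fixed Gaussian law with $\lambda_j\asymp j^{-a}$, Theorem 3 gives the following orders.

| | $E\hat G_n(s)-G(s)$ | $\{E\min(\lVert\hat\theta\rVert^2,1)\}^{1/2}$ |
|---|---|---|
| $a>2$ | $n^{-2/3}$ | $n^{-1/3}$ |
| $a=2$ | $n^{-2/3}\log n$ | $n^{-1/3}(\log n)^{1/2}$ |
| $1<a<2$ | $n^{-a/(a+1)}$ | $n^{-a/(2a+2)}$ |

Brownian motion in $L^2[0,1]$ has $a=2$, so it lies exactly where the cube root rate is lost.

Suppose that $\lambda_j\ge cj^{-3/2}$. Considering $p\le n$ and $p>n$ separately gives $n^{1/2}b_n\ge c\min\{1,(\sum_{j>n}\lambda_j)^{1/2}\}$, which can tend to 0 arbitrarily slowly. Thus the orders $o(n^{-1/2})$ for the bias and $o(n^{-1/4})$ for $\hat\theta$ cannot be improved over all Gaussian laws.

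For isotropic normal laws in dimension $d\ge10$ we have $b_n\asymp\min(d^{1/2}n^{-2/3},d^{1/4}n^{-1/2})$. The limit in Theorem 4 then holds if and only if $d=o(n^{1/3})$.

Finally, consider a fixed Gaussian law with $\sum(\lambda_j/j)^{1/3}=\infty$, as when $a\le2$. Apply Lemma 8 with $p$ fixed and $\vartheta=\varepsilon/L$. It gives
$$\liminf_n n^{1/2}E\sup_B(P_n-P)(B)\ge c\varepsilon^{1/4}L^{3/4},$$
and the right side is unbounded in $p$. So even the balls with centre and radius arbitrarily close to the optimal ones are not a Donsker class. Theorem 2 cannot be obtained here by applying the delta method to the empirical process over balls.

4.2. By Lemma 7, every Gaussian law of rank at least two satisfies (A) and (B), with $m$ equal to its mean and $\mathbb L$ spanned by $e_1,e_2$. So does $m+\varrho X$, where $X$ is centred Gaussian of rank at least two and $\varrho>0$ is independent of $X$ with $E\varrho^{-2}<\infty$. Indeed, given $\varrho$, the density bounds are $C\varrho^{-2}$. The deficit in (A) is always nonnegative, and it has the required size when $\varrho$ lies in a compact subset of $(0,\infty)$. This covers Student and Cauchy processes.

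If $\varepsilon<\min(\alpha_0,1-\alpha_1)$, a fraction $\varepsilon$ of such a law may be replaced by an arbitrary distribution supported sufficiently far from $m$. Balls of the radii concerned that meet this support have mass close to at most $\varepsilon$, and all others are unaffected by it.

Under (A) and (B), for $\alpha_0<\alpha<\alpha_1$, the two values $\hat H_n(\alpha\pm z\{\alpha(1-\alpha)/n\}^{1/2})$ enclose $H(\alpha)$ with asymptotic probability $2\Phi(z)-1$, where $\Phi$ is the standard normal distribution function. Neither a density nor a covariance operator has to be estimated.

4.3. When part of the variance is spread over more and more dimensions, the critical term stays in the limit. In the following case it can be computed.

PROPOSITION 10. *Assume* (A) *and* (B) *with $m$ constant, and let $\alpha_0<\alpha<\alpha_1$. Let $\xi_1,\dots,\xi_n$ be independent of each other and of the data, and uniform on the sphere of radius $\sigma>0$ in $\mathbb R^d$, where $d/n\to\infty$. Let $\tilde S_n$ be computed from the points $(X_i,\xi_i)\in\mathbb H\oplus\mathbb R^d$. Then*
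$$n^{1/2}\{\tilde S_n(\alpha)-\sigma^2-\hat S_n(\alpha)\}\to_P-\frac{4\sigma}{3\,g(S(\alpha))^{1/2}}.$$

PROOF. The ball with centre $(\theta,a)$ and squared radius $\sigma^2+u+\|a\|^2$ contains the $i$th point if and only if $\|X_i-\theta\|^2-u\le2\langle\xi_i,a\rangle$. As $d/n\to\infty$, all eigenvalues of the Gram matrix of the $\xi_i$ are $\sigma^2(1+o_P(1))$. The least $\|a\|^2$ that meets these constraints for all $i\in I$ is therefore
$$\frac{1+o_P(1)}{4\sigma^2}\sum_{i\in I}(\|X_i-\theta\|^2-u)_+^2,$$
uniformly in $I$, $\theta$ and $u$.

Put $k=\lceil n\alpha\rceil$ and $g=g(S(\alpha))$. The $l$th smallest of the $\|X_i-\theta\|^2$ is at least $\hat S_n(l/n)$. So $\tilde S_n(\alpha)-\sigma^2$ lies between two expressions of the form
$$\min_u\Big\{u+\frac{1+o_P(1)}{4\sigma^2}\sum_{l\le k}(y_l-u)_+^2\Big\}.$$
In the lower bound $y_l=\hat S_n(l/n)$. In the upper bound the $y_l$ are the ordered values of $\|X_i-m\|^2$. By Theorems 1 and 2, in both cases
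$$y_l=\hat S_n(\alpha)-\frac{k-l}{ng}+o_P(n^{-1/2}),$$
uniformly for $0\le k-l\le Kn^{1/2}$ and every fixed $K$.

Substitute $u=\hat S_n(\alpha)-zn^{-1/2}$, subtract $\hat S_n(\alpha)$ and multiply by $n^{1/2}$. The resulting convex functions of $z$ converge pointwise in probability to $-z+gz_+^3/(12\sigma^2)$. This function has the unique minimizer $2\sigma g^{-1/2}$, so the minima converge to $-\frac43\sigma g^{-1/2}$. □

4.4. Theorem 3 concerns the concentration function at a fixed radius. We have not determined its constants, nor the exact order of the bias of $\hat H_n(\alpha)$ at a single $\alpha$. The proofs use the inner product to turn balls into half-spaces, and they leave open for which other norms Theorem 2 holds.
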